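\documentclass[review]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithmic,algorithm}

\newtheorem{MyThe}{Theorem}
\newtheorem{MyLem}{Lemma}
\newcommand{\Gast}{\bar G_{ast}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\one}{\mathbf 1}

\begin{document}
\begin{frontmatter}
\title{$\bar G_{ast}$: The Minimax Unbiased Stratified Statistic with Memory and a Gradient Algorithm Based on It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen's statistic $\bar G_{mst}$ reuses old gradients without bias, provided its coefficients are computed from the unknown class means. We remove this condition and determine exactly how far memory can reduce the variance of an unbiased statistic when the gradients drift by bounded amounts and may depend on past samples. Every unbiased statistic that reads gradients at the current iterate, however nonlinear or adaptive, is dominated in worst-case variance, at all iterations simultaneously, by a gradient table that samples each unit according to the age of its entry. With $N$ units, $B$ evaluations per iteration, class weights $w_j$ and drifts $\delta_j$ per iteration, the long-run minimax variance as $B/N\to0$ is asymptotic to
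\[
\frac{27}{64\zeta^6}\,\frac{N^2}{B^3}\Big(\sum_j w_j\sqrt{\delta_j}\Big)^4,
\]
where $-\zeta$ is the largest zero of the derivative of the Airy function. This is $5.3$ times smaller than the value for SAGA with independent sampling and the best fixed probabilities. For geometrically shrinking drift we find the optimal geometric bound on the whole variance, up to absolute constants.
\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}

Large models are trained with descendants of the stochastic gradient method \cite{RM}, and their progress depends on how well a small sample estimates the full gradient. Two families of methods improve the estimate by remembering the past. Momentum methods average old directions \cite{Qian}. Variance reduction methods use old gradients as control variates \cite{SVRG,SAGA}.

Chen \cite{Chen} combined memory with stratification in the statistic $\bar G_{mst}^k=\sum_jw_jG_j^k$, where $G_j^k=p_j^kG_j^{k-1}+q_j^kg(W^k,\xi_j)$ and $\xi_j$ is drawn from class $j$. Write $E_j^k$ for the mean gradient of class $j$. That paper shows that the statistic is unbiased if $p_j^k/(1-q_j^k)=E_j^k/E_j^{k-1}$, computes the variance for the best such pair, and obtains a decay factor $p^{2t}$ when $E_j^k=E_j^{k-1}$.

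These results leave three gaps. The condition for unbiasedness contains the quantity being estimated. The variance is optimized over two coefficients only. The factor $p^{2t}$ multiplies only the inherited part of the variance, under a hypothesis that makes the full gradient constant. SAGA and SVRG are unbiased without any such condition, but to our knowledge the least variance of an unbiased statistic with memory has not been determined.

This paper determines it under a bound on the drift of each unit's gradient. The optimum is an \emph{age-sampled stratified statistic} $\Gast$, which is the SAGA table with sampling probabilities that depend on when each entry was last refreshed.
\begin{enumerate}[(1)]
\item Theorem \ref{the:main} gives the exact minimax variance for every horizon, every budget and a wide class of drift bounds. The competing statistics may use any memory, any nonlinear processing and any sequential sampling design.
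\item Theorem \ref{the:airy} treats constant drift. It gives an explicit sampling rule and matching non-asymptotic bounds with the constant $27/(64\zeta^6)=0.3772\ldots$.
\item Theorem \ref{the:decay} gives the best geometric bound on the whole variance when the drift decays geometrically, with no equality between class means.
\end{enumerate}
The exact constant refers to gradients that may depend on past samples. Theorem \ref{the:fixed} shows that the order $N^2/B^3$ is already unavoidable on one fixed path with smooth losses, for statistics with uncorrelated errors. The price of $\Gast$ is storage: it keeps one vector per unit, whereas $\bar G_{mst}$ keeps one per class.

\section{$\Gast$ Statistics}

The objective is $J(W)=\frac1N\sum_{i=1}^NJ_i(W)$, $W\in\mathbb R^d$. The units form $C$ classes $\mathcal C_j$ of sizes $N_j$, and $w_j=N_j/N$. For $0\le k\le K$ put
\[
g_i^k=\nabla J_i(W^k),\qquad \bar G^k=\frac1N\sum_ig_i^k .
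\]
We view $(g_i^k)$ as a matrix with one row per unit and one column per iteration. Column $0$ is known from an initial pass.

At iteration $k\ge1$ a \emph{statistic} selects units one at a time, reads their entries $g_i^k$, stops, and outputs $\hat G^k$. Each choice, and the output, may be any measurable function of all entries read so far and of a private random seed $U$. Let $I^k$ be the selected set, and let $I^0$ contain all units. Let $s_i^k$ be the last $s<k$ with $i\in I^s$.

In training, the next iterate depends on the samples already drawn. Accordingly, a \emph{gradient process} is a rule giving column $k$ as a function of $I^1,\dots,I^{k-1}$. It is \emph{admissible} if, for every sequence of selected sets,
\begin{equation}\label{eq:drift}
\|g_i^t-g_i^s\|\le D_j(s,t)\qquad(i\in\mathcal C_j,\ s<t).
\end{equation}
The given bounds satisfy $D_j(s,s)=0$, $D_j(s,t)>0$ for $s<t$, and
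\begin{equation}\label{eq:D}
D_j(s,t)^2+D_j(t,u)^2\le D_j(s,u)^2\le\big(D_j(s,t)+D_j(t,u)\big)^2\qquad(s<t<u).
\end{equation}
The main example is the \emph{additive} bound $D_j(s,t)=\sum_{s<u\le t}\delta_{j,u}$, which comes from Lipschitz gradients and bounded steps. Another is $\delta_j(t-s)^\alpha$ with $\frac12\le\alpha\le1$. If all bounds are additive, $d\ge1$ is arbitrary. Otherwise our lower bounds assume $d\ge K$.

A statistic has \emph{budget} $B$ if $E|I^k|\le B$ for all $k\ge1$ and all admissible processes. Its \emph{worst-case variance} is
\[
R_k(\hat G)=\sup E\|\hat G^k-\bar G^k\|^2,
\]
with the supremum over admissible processes. We call a statistic \emph{unbiased} if it is of one of the following two types. In each, the equation must hold for all $k$ and all admissible processes.
\begin{itemize}
\item[(U1)] It reads entries as described above, and $E(\hat G^k-\bar G^k)=0$.
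\item[(U2)] Selecting unit $i$ reveals all of $g_i^0,\dots,g_i^k$ at no extra cost, and $E(\hat G^k-\bar G^k\mid I^1,\dots,I^{k-1})=0$.
\end{itemize}
Type (U1) uses the access to gradients and the plain expectation of \cite{Chen}. Type (U2) also covers methods such as SVRG that return to old iterates.

Our statistic stores $m_i^k=g_i^{s_i^k}$, the last entry read in row $i$. Given the past, it selects the units independently with probabilities $\theta_i^k\in(0,1]$, and outputs
\begin{equation}\label{eq:stat}
\Gast^k=\sum_{j=1}^C\frac{w_j}{N_j}\sum_{i\in\mathcal C_j}\big(p_i^km_i^k+q_i^kg_i^k\big),
\qquad q_i^k=\frac{\one\{i\in I^k\}}{\theta_i^k},\quad p_i^k=1-q_i^k .
\end{equation}

\subsection{Unbiasedness of $\Gast^k$ without a condition on the means}

The coefficient $p_i^k$ has conditional mean zero, and this replaces the ratio condition of \cite{Chen}. The next statement is the standard calculation for difference estimators \cite{HT,CSW,SAGAAS}.

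\begin{MyThe}\label{the:unbias}
Let $\mathcal F_k$ denote everything that precedes the selection at iteration $k$. If the $g_i^k$ and $\theta_i^k$ are $\mathcal F_k$-measurable, then $E(\Gast^k\mid\mathcal F_k)=\bar G^k$ and
\begin{equation}\label{eq:condvar}
E\big(\|\Gast^k-\bar G^k\|^2\mid\mathcal F_k\big)=\frac1{N^2}\sum_i\Big(\frac1{\theta_i^k}-1\Big)\|g_i^k-m_i^k\|^2 .
\end{equation}
\end{MyThe}
\begin{proof}
The error is $\frac1N\sum_i(q_i^k-1)(g_i^k-m_i^k)$. Given $\mathcal F_k$, the factors $q_i^k-1$ are independent, with mean $0$ and variance $1/\theta_i^k-1$.
\end{proof}

Thus $\Gast$ is of both types. Our upper bounds use only \eqref{eq:drift} and \eqref{eq:condvar}, so they remain valid when the iterates depend on further randomness in $\mathcal F_k$.

\subsection{The least variance of an unbiased statistic}

A \emph{schedule} is a family $\theta_j(s,k)\in(0,1]$, $0\le s<k\le K$. It prescribes $\theta_i^k=\theta_j(s_i^k,k)$ for $i\in\mathcal C_j$, and so never looks at a gradient. The probabilities $z_j(s,k)=P(s_i^k=s)$ are determined by $z_j(0,1)=1$ and
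\begin{equation}\label{eq:z}
\begin{aligned}
z_j(s,k+1)&=z_j(s,k)\big(1-\theta_j(s,k)\big)\qquad(s<k),\\
z_j(k,k+1)&=\sum_{s<k}z_j(s,k)\theta_j(s,k).
\end{aligned}
\end{equation}
Its expected sample size at iteration $k$ is $\sum_jN_jz_j(k,k+1)$. Define
\begin{equation}\label{eq:V}
V_k(\theta)=\frac1N\sum_{j=1}^Cw_j\sum_{s<k}z_j(s,k)\,D_j(s,k)^2\Big(\frac1{\theta_j(s,k)}-1\Big).
\end{equation}

We first describe the process used for the lower bound. Let $e_0,\dots,e_{K-1}$ be orthonormal vectors; in the additive case take them all equal to one unit vector instead. Let $\sigma_{i,s}$ be independent uniform signs, independent of $U$. The \emph{sign process} is
\begin{equation}\label{eq:sign}
g_i^0=0,\qquad g_i^k=g_i^s+\sigma_{i,s}D_j(s,k)\,e_s\quad\text{with } s=s_i^k,\ i\in\mathcal C_j .
\end{equation}
So each row starts a new stretch, with a new sign, whenever it is read. Within a stretch, \eqref{eq:drift} follows from
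\[
0\le D_j(s,u)-D_j(s,t)\le D_j(t,u)\qquad(s\le t\le u).
\]
Across stretches it follows from orthogonality and the left inequality in \eqref{eq:D}, or from the triangle inequality in the additive case. Hence every choice of signs gives an admissible process.

Run an unbiased statistic on the sign process and fix $k$. Let $H$ be a record, of positive probability, of the sets selected and the entries read before iteration $k$. It determines $s_i=s_i^k$ and each row $i$ up to its entry $m_i=g_i^{s_i}$. Let $\Omega_H$ be the set of seeds for which the statistic, when answered according to $H$, selects exactly the sets in $H$.

The record equals $H$ if and only if $U\in\Omega_H$ and the signs of the completed stretches take the values specified by $H$. Therefore, given $H$, the current signs $\sigma_i=\sigma_{i,s_i}$ are independent, uniform and independent of $U$. Both $I^k$ and $\hat G^k$ are then functions of $U$ and $\sigma=(\sigma_1,\dots,\sigma_N)$.

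\begin{MyLem}\label{lem:rigid}
The conditional bias $E(\hat G^k-\bar G^k\mid H,\sigma)$ does not depend on $\sigma$.
\end{MyLem}
\begin{proof}
For type (U2) it is zero, because fixing all signs gives an admissible process.

Consider type (U1). For $U\in\Omega_H$, let $\Phi(U,x)$ be the output after the record $H$ when column $k$ is $x=(x_1,\dots,x_N)$. Put
\[
b(x)=E\big(\Phi(U,x)\mid U\in\Omega_H\big)-\frac1N\sum_ix_i .
\]
This function does not involve the unread entries of earlier columns.

Fix $\sigma$. For $\gamma\ge0$ let $y(\gamma)$ be the matrix with columns $0,\dots,k$ whose row $i\in\mathcal C_j$ is the one determined by $H$ up to time $s_i$, followed by
\[
y_i^u(\gamma)=m_i+\sigma_i\min\{D_j(s_i,u),\gamma\}\,e_{s_i}\qquad(s_i<u\le k).
\]
Let $\eta=\min_jD_j(k-1,k)>0$. We claim that the columns $y^0(\gamma),\dots,y^{k-1}(\gamma)$ can be followed by $y^k(\gamma')$ without violating \eqref{eq:drift}, both for $\gamma'=\gamma$ and for $\gamma'=\gamma+\eta$. Truncation at $\gamma$ does not enlarge increments. For $s_i\le u<k$, by \eqref{eq:D},
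\begin{align*}
0&\le\min\{D_j(s_i,k),\gamma'\}-\min\{D_j(s_i,u),\gamma\}\\
&\le\max\{D_j(s_i,k)-D_j(s_i,u),\,\eta\}\le D_j(u,k).
\end{align*}
So the last stretch obeys \eqref{eq:drift}, and stretches combine as before. This proves the claim.

Now take two admissible processes. Both begin with the fixed columns $y^0(\gamma),\dots,y^{k-1}(\gamma)$, and both repeat their column $k$ at all later times. The first always uses $y^k(\gamma)$ as column $k$. The second uses $y^k(\gamma+\eta)$ if $I^1,\dots,I^{k-1}$ are the sets in $H$, and $y^k(\gamma)$ otherwise. The two runs differ only when $U\in\Omega_H$. Subtracting their equations (U1) gives
\[
P(U\in\Omega_H)\,\big[b(y^k(\gamma+\eta))-b(y^k(\gamma))\big]=0 .
\]
Apply this with $\gamma=0,\eta,2\eta,\dots$. For large $\gamma$, the column $y^k(\gamma)$ is column $k$ of the sign process. The conditional bias therefore equals $b(y^k(0))=b(m_1,\dots,m_N)$, whatever $\sigma$ is.
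\end{proof}

The next lemma is a form of the Godambe--Joshi inequality \cite{GJ} that allows sequential selection.

\begin{MyLem}\label{lem:GJ}
Let $\theta_i(H)=P(i\in I^k\mid H)$. Then $\theta_i(H)>0$ for all $i$, and
\[
E\big(\|\hat G^k-\bar G^k\|^2\mid H\big)\ge\frac1{N^2}\sum_j\sum_{i\in\mathcal C_j}D_j(s_i,k)^2\Big(\frac1{\theta_i(H)}-1\Big).
\]
\end{MyLem}
\begin{proof}
All expectations are conditional on $H$. Let $b$ be the constant bias of Lemma \ref{lem:rigid}, let $v_i=D_j(s_i,k)e_{s_i}$, and put
\[
Y=N(\hat G^k-b)-\sum_im_i,\qquad X=\sum_i\sigma_iv_i,\qquad \chi_i=\sigma_i\one\{i\in I^k\}.
\]
Then $E(Y\mid\sigma)=X$.

Changing $\sigma_i$ does not affect the run until unit $i$ is selected. It therefore preserves the event $\{i\in I^k\}$, and it preserves $Y$ outside this event. Hence
\[
E(Y\chi_i)=E(Y\sigma_i)=v_i\ne0,
\]
and in particular $E\chi_i^2=\theta_i(H)>0$. For $l\ne i$, changing $\sigma_l$ preserves the event that both units are selected with $l$ after $i$, and on this event it reverses the sign of $\chi_i\chi_l$. The same holds with $i$ and $l$ exchanged. Thus $E(\chi_i\chi_l)=0$.

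If $E\|Y\|^2=\infty$ there is nothing more to prove. Otherwise Bessel's inequality, applied to each coordinate of $Y$, gives $E\|Y\|^2\ge\sum_i\|v_i\|^2/\theta_i(H)$. Finally,
\[
N^2E\|\hat G^k-\bar G^k\|^2=E\|Y-X\|^2+N^2\|b\|^2\ge E\|Y\|^2-\sum_i\|v_i\|^2 .\qedhere
\]
\end{proof}

\begin{MyThe}\label{the:main}
\begin{enumerate}[(1)]
\item With any schedule $\theta$, we have $R_k(\Gast)=V_k(\theta)$ for all $k$.
\item For every unbiased statistic $\hat G$ with budget $B$ there is one schedule $\theta$ with budget $B$ such that
\[
V_k(\theta)\le R_k(\hat G)\qquad\text{for all }k=1,\dots,K .
\]
\end{enumerate}
\end{MyThe}
\begin{proof}
We start with (2). Run $\hat G$ on the sign process and set
\[
z_j(s,k)=\frac1{N_j}\sum_{i\in\mathcal C_j}P(s_i^k=s),\qquad
\theta_j(s,k)=\frac{\sum_{i\in\mathcal C_j}P(s_i^k=s,\ i\in I^k)}{N_j\,z_j(s,k)},
\]
with $\theta_j(s,k)=1$ if $z_j(s,k)=0$. By Lemma \ref{lem:GJ} each $\theta_j(s,k)$ is positive, so $\theta$ is a schedule. These $z_j$ satisfy \eqref{eq:z}, so they are the probabilities generated by $\theta$. Its expected sample size is $\sum_jN_jz_j(k,k+1)=E|I^k|\le B$.

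Since $s_i^k$ is determined by $H$, Jensen's inequality for $x\mapsto1/x$ gives
\[
\sum_{i\in\mathcal C_j}E\Big[\one\{s_i^k=s\}\Big(\frac1{\theta_i(H)}-1\Big)\Big]\ge N_jz_j(s,k)\Big(\frac1{\theta_j(s,k)}-1\Big).
\]
Averaging Lemma \ref{lem:GJ} over $H$ now yields $E\|\hat G^k-\bar G^k\|^2\ge V_k(\theta)$. The left side is an average over admissible processes, so it is at most $R_k(\hat G)$.

For (1), the bound $R_k(\Gast)\le V_k(\theta)$ follows from \eqref{eq:drift} and \eqref{eq:condvar}. Applied to $\Gast$, the construction above returns the original schedule wherever $z_j(s,k)>0$. This gives the reverse bound.
\end{proof}

Consequently, for any criterion that is nondecreasing in $R_1,\dots,R_K$, the infimum over all unbiased statistics equals the infimum over schedules. For a weighted sum or maximum this is a finite convex program whose size does not depend on $N$. Indeed, in the variables $z$ and $x=z\theta$, the recursion \eqref{eq:z} and the budget are linear, and $z(1/\theta-1)=z^2/x-z$ is convex.

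\subsection{Design effect and variance decay of $\Gast^k$}

We now evaluate the optimum for the additive bounds
\begin{equation}\label{eq:rho}
D_j(s,t)=\delta_j\sum_{u=s+1}^t\rho^u,\qquad 0<\rho\le1 .
\end{equation}
Here $D_j(k-a,k)=\delta_j\rho^kc_a$, where $c_a=\sum_{u=0}^{a-1}\rho^{-u}$ is increasing in $a$.

An \emph{age rule} is a sequence $\theta_1,\theta_2,\dots\in(0,1]$, where $\theta_a$ is the probability of selecting a unit of age $a$. Put $S_0=1$ and
\[
S_a=\prod_{u\le a}(1-\theta_u),\qquad \mu=\sum_{a\ge0}S_a,\qquad Q=\sum_{a\ge1}c_a^2\,S_{a-1}\Big(\frac1{\theta_a}-1\Big).
\]
Thus $\mu$ is the mean time between two selections of a unit, and $Q$ measures the variance accumulated during that time. Whenever $S_a>0$,
\begin{equation}\label{eq:recip}
S_{a-1}\Big(\frac1{\theta_a}-1\Big)=\Big(\frac1{S_a}-\frac1{S_{a-1}}\Big)^{-1}.
\end{equation}

\begin{MyLem}\label{lem:cycle}
Assume \eqref{eq:rho}.
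\begin{enumerate}[(1)]
\item Given an age rule for each class, with values $\mu_j,Q_j<\infty$, the statistic $\Gast$ can be run so that, for every $k$,
\[
E|I^k|=\sum_j\frac{N_j}{\mu_j},\qquad R_k(\Gast)\le\frac{\rho^{2k}}N\sum_jw_j\delta_j^2\frac{Q_j}{\mu_j}.
\]
\item Let $\hat G$ be unbiased with budget $B$. There are numbers $f_j\in[0,1]$ with $\sum_jw_jf_j\le B/N$, weights $\nu_{j,s}\ge0$, and age rules with values $\mu_{j,s},Q_{j,s}$, each having some $\theta_a=1$, such that
\begin{gather*}
\sum_s\nu_{j,s}=1+Kf_j,\qquad \sum_s\nu_{j,s}\mu_{j,s}=K+1,\\
N\sum_{k=1}^K\rho^{-2k}R_k(\hat G)\ge\sum_jw_j\delta_j^2\sum_s\nu_{j,s}Q_{j,s}.
\end{gather*}
\end{enumerate}
\end{MyLem}
\begin{proof}
(1) Give each unit a counter. At value $a$, select the unit with probability $\theta_a$. Reset the counter to $1$ after a selection, and otherwise raise it by one. The law $P(a)=S_{a-1}/\mu$ is stationary, and under it the selection probability is $1/\mu$. Start the counters independently from this law. A counter is never smaller than the true age $k-s_i^k$, so the bound follows from \eqref{eq:condvar}.

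(2) Take the schedule of Theorem \ref{the:main}(2), and set $\theta_j(s,k)=1$ for $k>K$. For $0\le s\le K$ use the age rule $\theta_a=\theta_j(s,s+a)$ and the weight $\nu_{j,s}=z_j(s,s+1)$. Put $f_j=\frac1K\sum_{s=1}^K\nu_{j,s}$. By \eqref{eq:z}, $z_j(s,s+a)=\nu_{j,s}S_{a-1}$. Hence
\[
\sum_s\nu_{j,s}\mu_{j,s}=\sum_{k=1}^{K+1}\sum_{s<k}z_j(s,k)=K+1 .
\]
The inequality follows by multiplying \eqref{eq:V} by $N\rho^{-2k}$, summing over $k$, and grouping the terms by $s$.
\end{proof}

Constant drift is the case $\rho=1$, $c_a=a$. We use the following facts about the Airy function \cite[Ch.~9]{DLMF}. It satisfies $\Ai''(\xi)=\xi\Ai(\xi)$. The largest zero of $\Ai'$ is $-\zeta$, with $\zeta=1.018792\ldots$. The function $\Ai$ is positive on $[-\zeta,\infty)$, and $\Ai$ and $\Ai'$ decay faster than exponentially at $+\infty$.

On $[-\zeta,\infty)$ put $r=-\Ai'/\Ai$. Then
\begin{equation}\label{eq:r}
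r'(\xi)=r(\xi)^2-\xi=\frac1{\Ai(\xi)^2}\int_\xi^\infty\Ai^2>0 ,
\end{equation}
because $(\Ai'^2-\xi\Ai^2)'=-\Ai^2$. So $r$ increases from $0$ to $\infty$, and we may define a decreasing function $S_*$ on $[0,\infty)$ and a constant $\kappa$ by
\[
S_*(r(\xi))=\frac{\Ai(\xi)^2}{\Ai(-\zeta)^2},\qquad \kappa=\frac{27}{64\zeta^6}=0.37728\ldots
\]

\begin{MyLem}\label{lem:airy}
Let $c_a=a$.
\begin{enumerate}[(1)]
\item Every age rule with some $\theta_a=1$ satisfies $Q\ge\kappa(\mu-1)^4$.
\item For $T\ge1$, the age rule $\theta_a=1-S_a/S_{a-1}$ defined by
\begin{equation}\label{eq:rule}
S_0=1,\qquad S_a=S_*\Big(\frac{2\zeta^2}3\cdot\frac{a+1}{T+1}\Big)\quad(a\ge1)
\end{equation}
satisfies $T\le\mu<\infty$ and $Q\le\kappa(T+1)^4$.
\end{enumerate}
\end{MyLem}
\begin{proof}
We first prove a continuous inequality. Let $S$ be positive, continuous and piecewise $C^1$ on $[0,A]$, with $S(0)=1$ and $\lambda=-S'/S>0$ almost everywhere. Put
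\[
\mathcal M(S)=\int_0^AS\,dx,\qquad \mathcal Q(S)=\int_0^A\frac{x^2S}{\lambda}\,dx=\int_0^A\frac{x^2}{(1/S)'}\,dx .
\]
Define $y(x)=r'(\xi)$ at $x=r(\xi)$. By \eqref{eq:r}, $r''=2rr'-1$. Therefore $(y^2)'=4xy-2$ and $y(0)=\zeta$, and
\[
(y^2S)'=\frac{4x^2S}\lambda-2S-\frac S\lambda(2x-\lambda y)^2 .
\]
Integrating, and using $y(A)^2S(A)\ge0$, we obtain
\begin{equation}\label{eq:calib}
4\mathcal Q(S)\ge2\mathcal M(S)-\zeta^2 .
\end{equation}
Stretching the $x$-axis by a factor $t$ multiplies $\mathcal M$ by $t$ and $\mathcal Q$ by $t^4$. Choose $t$ so that $\mathcal M=2\zeta^2/3$. Then \eqref{eq:calib} gives $\mathcal Q\ge\zeta^2/12=\kappa\mathcal M^4$. By scaling, for every such $S$,
\begin{equation}\label{eq:cont}
\mathcal Q(S)\ge\kappa\,\mathcal M(S)^4 .
\end{equation}

Next we show that $S_*$ gives equality on $[0,\infty)$. For it, $\lambda=2r/r'=2x/y$, so the square above vanishes. Since $r$ increases, $\Ai(\xi+u)\le\Ai(\xi)e^{-r(\xi)u}$ for $u\ge0$, and \eqref{eq:r} gives $y\le1/(2x)$. Thus $y^2S_*\to0$, and \eqref{eq:calib} is an equality. Moreover,
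\begin{align*}
\Ai(-\zeta)^2\mathcal M(S_*)&=\int_{-\zeta}^\infty(\Ai'^2-\xi\Ai^2)\,d\xi\\
&=\tfrac13\Big[\Ai\Ai'+2\xi\Ai'^2-2\xi^2\Ai^2\Big]_{-\zeta}^\infty=\tfrac23\zeta^2\Ai(-\zeta)^2 .
\end{align*}
So $\mathcal M(S_*)=2\zeta^2/3$ and $\mathcal Q(S_*)=\zeta^2/12=\kappa\mathcal M(S_*)^4$.

(1) Let $A+1$ be the first index with $\theta_{A+1}=1$. If $A=0$, then $\mu=1$ and the claim is trivial. Otherwise define $S$ on $[0,A]$ by interpolating the values $1/S_a$ linearly. By \eqref{eq:recip} and $x\le a$ on $[a-1,a]$, we have $\mathcal Q(S)\le Q$. Also $\mathcal M(S)\ge\sum_{a=1}^AS_a=\mu-1$. Now apply \eqref{eq:cont}.

(2) Let $S$ be $S_*$ stretched so that $\mathcal M(S)=T+1$. Then $S_a=S(a+1)$ for $a\ge1$. Since $S$ is decreasing and integrable, $\mu$ is finite and $\mu\ge1+\int_2^\infty S\ge T$. For $a\ge1$ we have $S_{a-1}\ge S(a)$, so the Cauchy--Schwarz inequality gives
\[
\frac{a^2}{1/S_a-1/S_{a-1}}\le\frac{a^2}{\int_a^{a+1}(1/S)'\,dx}\le\int_a^{a+1}\frac{x^2}{(1/S)'}\,dx .
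\]
Summing over $a$ yields $Q\le\mathcal Q(S)=\kappa(T+1)^4$.
\end{proof}

\begin{MyThe}\label{the:airy}
Let $D_j(s,t)=\delta_j(t-s)$. Put
\[
\Delta=\sum_jw_j\sqrt{\delta_j},\qquad
V_*=\kappa\,\frac{N^2\Delta^4}{B^3},\qquad
\varepsilon=\frac BN\cdot\frac{\max_j\sqrt{\delta_j}}{\Delta},
\]
and assume $\varepsilon\le1$.
\begin{enumerate}[(1)]
\item With the rule \eqref{eq:rule} for $T=T_j=N\Delta/(B\sqrt{\delta_j})$ in class $j$, the statistic $\Gast$ has budget $B$, and $R_k(\Gast)\le(1+\varepsilon)^4V_*$ for every $k$.
\item Every unbiased statistic with budget $B$ satisfies
\[
\frac1K\sum_{k=1}^KR_k(\hat G)\ge\frac{(1-\varepsilon)^4}{\big(1+N/(BK)\big)^3}\,V_* .
\]
\end{enumerate}
\end{MyThe}
\begin{proof}
(1) We have $1/T_j\le\varepsilon$ and $\sum_jN_j/T_j=B$. Lemmas \ref{lem:cycle}(1) and \ref{lem:airy}(2) give the budget and
\[
R_k(\Gast)\le\frac{\kappa(1+\varepsilon)^4}N\sum_jw_j\delta_j^2T_j^3=(1+\varepsilon)^4V_* .
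\]

(2) In Lemma \ref{lem:cycle}(2) we have $\sum_s\nu_{j,s}(\mu_{j,s}-1)=K(1-f_j)$. Apply Lemma \ref{lem:airy}(1), and then H\"older's inequality, first over $s$ and then over $j$:
\[
N\sum_kR_k(\hat G)\ge\kappa\sum_jw_j\delta_j^2\frac{K^4(1-f_j)^4}{(1+Kf_j)^3}
\ge\kappa K^4\frac{\big(\sum_jw_j\sqrt{\delta_j}(1-f_j)\big)^4}{(1+KB/N)^3}.
\]
The last sum is at least $(1-\varepsilon)\Delta$. Divide by $NK$.
\end{proof}

The budget assigned to a class is thus proportional to $N_j\sqrt{\delta_j}$. Only the ratios of the $\delta_j$ are needed to run the rule. When they are equal, the rule depends on $N/B$ alone.

The next theorem replaces the decay result of \cite{Chen}.

\begin{MyThe}\label{the:decay}
Assume \eqref{eq:rho} with all $\delta_j=\delta$ and $\frac12\le\rho<1$. Let $T=N/B\ge2$, $\tau=\min\{T,1/(1-\rho)\}$, and
\[
\Lambda_k=\frac{\delta^2\tau^4}{NT}\,\rho^{2(k-T)} .
\]
There are absolute constants $\beta_1,\beta_2>0$ with the following properties.
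\begin{enumerate}[(1)]
\item With a suitable age rule, $\Gast$ has budget $B$ and $R_k(\Gast)\le\beta_1\Lambda_k$ for all $k$.
\item If $K\ge2T^2$, every unbiased statistic with budget $B$ satisfies $\frac1K\sum_{k=1}^KR_k(\hat G)/\Lambda_k\ge\beta_2$.
\end{enumerate}
\end{MyThe}
\begin{proof}
Note that $\tau\ge2$ and $\rho^{-\tau}\le\rho^{-1/(1-\rho)}\le4$.

(1) Let $A=\lceil T+\tau\rceil$, so that $A-1<2T$. Take $\theta_a=\rho^{A-a}/(3\tau)$ for $a<A$ and $\theta_a=1$ for $a\ge A$. The time between selections is at most $A$, and it equals $a$ with probability at most $\theta_a$. Hence
\[
A-\mu\le\frac1{3\tau}\sum_{u=1}^{A-1}u\rho^u\le\frac{\min\{3T^2,(1-\rho)^{-2}\}}{3\tau}\le\tau ,
\]
so $\mu\ge T$. For $a<A$ we have $c_a=\rho^{-a}\sum_{u=1}^a\rho^u\le2\tau\rho^{-a}$. Therefore
\[
Q\le\sum_{a<A}\frac{c_a^2}{\theta_a}\le12\tau^3\rho^{-2A}\sum_{u=1}^{A-1}\rho^u\le24\tau^4\rho^{-2A}\le24\cdot64\,\tau^4\rho^{-2T}.
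\]
Lemma \ref{lem:cycle}(1) gives the claim.

(2) Put $\Gamma_a=\sum_{u\le a}c_u=\rho^{-a}\sum_{u=1}^au\rho^u$. Keeping only the terms with $u\le1/(1-\rho)$, for which $\rho^u\ge\frac14$, gives
\[
\Gamma_a\ge\tfrac1{16}\rho^{-a}\min\{a,1/(1-\rho)\}^2 .
\]
Let $n=\lfloor T-\tau/2\rfloor$. Then $n\ge T/4\ge\tau/4$ and $\rho^{2n}\le16\rho^{2T}$. So, with an absolute constant $\beta$,
\begin{align*}
\sum_{a\ge n}\Gamma_a^{-2}&\le256\sum_{a\ge n}\rho^{2a}\big(a^{-4}+(1-\rho)^4\big)\\
&\le256\rho^{2n}\big(\tfrac43n^{-3}+(1-\rho)^3\big)\le\beta\rho^{2T}\tau^{-3}.
\end{align*}
For any age rule, \eqref{eq:recip} and the Cauchy--Schwarz inequality give $\Gamma_a^2\le Q(1/S_a-1)$ when $S_a>0$. Hence $S_a\le Q/\Gamma_a^2$ for all $a\ge1$, and
\[
\mu\le n+\beta\rho^{2T}\tau^{-3}Q .
\]
Sum this inequality with the weights $w_j\nu_{j,s}$ of Lemma \ref{lem:cycle}(2):
\[
\beta\rho^{2T}\tau^{-3}\,\frac N{\delta^2}\sum_k\rho^{-2k}R_k(\hat G)
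\ge K+1-n\Big(1+\frac KT\Big)\ge\frac{K\tau}{2T}-T\ge\frac{K\tau}{4T}.
\]
This is the claim with $\beta_2=1/(4\beta)$.
\end{proof}

So the whole variance can follow the squared drift with a delay of one pass through the data, and no unbiased statistic does better by more than a constant factor.

\section{A gradient algorithm based on $\Gast$}

Algorithm \ref{alg} uses $\Gast$ with clipped steps. Suppose $\nabla J_i$ is $L_j$-Lipschitz for $i\in\mathcal C_j$. Since $\|W^{k+1}-W^k\|\le h_k$, condition \eqref{eq:drift} holds on every run with $D_j(s,t)=L_j\sum_{u=s}^{t-1}h_u$. For $h_k=h$, Theorem \ref{the:airy}(1) applies with $\delta_j=L_jh$. For $h_k=h\rho^{k+1}$, Theorem \ref{the:decay}(1) applies with $\delta=h\max_jL_j$. No class mean or variance has to be estimated. The counters of different units are independent, so the batch size has mean and variance at most $B$.

\begin{algorithm}
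\caption{Age-sampled stochastic stratified gradient}\label{alg}
\begin{algorithmic}[1]
\STATE Parameters: steps $h_k$; for each class an age rule $\theta_{j,a}$ with its $S_{j,a}$ and $\mu_j$
\STATE set $m_i=\nabla J_i(W^0)$ for all $i$, and $M=\Gast^0=\frac1N\sum_im_i$
\STATE draw independent counters with $P(a_i=a)=S_{j,a-1}/\mu_j$ for $i\in\mathcal C_j$
\FOR{$k=1,\dots,K$}
\STATE $W^k=W^{k-1}-h_{k-1}\Gast^{k-1}/\max\{1,\|\Gast^{k-1}\|\}$
\STATE put each $i\in\mathcal C_j$ in $I^k$ independently with probability $\theta_i=\theta_{j,a_i}$
\STATE for $i\in I^k$ compute $u_i=\nabla J_i(W^k)-m_i$
\STATE $\Gast^k=M+\frac1N\sum_{i\in I^k}u_i/\theta_i$
\STATE $M\leftarrow M+\frac1N\sum_{i\in I^k}u_i$
\STATE for $i\in I^k$ set $m_i\leftarrow m_i+u_i$ and $a_i\leftarrow1$; for other $i$ set $a_i\leftarrow a_i+1$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A scan over all units can be avoided by drawing the next selection time of a unit whenever it is selected.

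\section{Comparison results}

The comparisons in this section are analytic. We report no training experiments.

\subsection{Results against fixed sampling probabilities}

A constant probability $\theta_j$ in each class gives SAGA with independent sampling \cite{SAGAAS}. Under constant drift, Theorem \ref{the:main}(1) shows that its worst-case variance tends, as $k\to\infty$, to
\[
\frac1N\sum_jw_j\delta_j^2\,\frac{(2-\theta_j)(1-\theta_j)}{\theta_j^3}.
\]
For fixed $w_j,\delta_j$ and $B/N\to0$, the best allocation makes this asymptotic to $2N^2\Delta^4/B^3$. The ratio to $V_*$ is $2/\kappa=5.30\ldots$.

For example, take equal drifts and $B/N=0.01$, and measure variance in units of $\delta^2N^2/B^3$. Uniform SAGA has $1.970$. The rule \eqref{eq:rule} has at most $0.393$ at every iteration. No unbiased statistic has a long-run average below $0.362$.

Under the assumptions of Theorem \ref{the:decay}, the term $s=0$ of \eqref{eq:V} shows that uniform SAGA has
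\[
R_k\ge\frac{\delta^2\rho^2(T-1)}N\Big(1-\frac1T\Big)^{k-1}.
\]
This exceeds $\Lambda_k$ by a factor growing exponentially in $k$ whenever $\rho^2<1-1/T$.

\subsection{Results on a fixed path with smooth losses}

The sign process reacts to the selected units, and \eqref{eq:drift} constrains the gradients only along the realized path. We do not claim that the constant $\kappa$ is optimal on the smaller class of globally smooth losses. The order $\delta^2N^2/B^3$ does persist there for statistics with uncorrelated errors. These include all square-integrable statistics that are conditionally unbiased given their own past outputs.

\begin{MyThe}\label{the:fixed}
Let $d=1$, $W^k=kh$ and $\delta=Lh$. Let $n$ be a positive integer such that $2n$ divides $K$. Suppose a statistic evaluates derivatives $J_i'$ at arbitrary points. Suppose also that, whenever all $J_i'$ are $L$-Lipschitz, it makes at most $BK$ evaluations in expectation and satisfies $E[(\hat G^k-\bar G^k)(\hat G^l-\bar G^l)]=0$ for $k\ne l$. Then for some such losses
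\[
\frac1K\sum_{k=1}^KE(\hat G^k-\bar G^k)^2\ge\frac{\delta^2n^3}{2N}\Big(1-\frac{2nB}N\Big).
\]
For $n=3N/(8B)$ the right side is $\frac{27}{4096}\delta^2N^2/B^3$.
\end{MyThe}
\begin{proof}
Divide $[0,Kh]$ into $K/(2n)$ intervals of length $2nh$. On interval $b$ let $J_i'(W)$ be $\sigma_{i,b}L$ times the distance from $W$ to the nearer endpoint, where the $\sigma_{i,b}$ are independent uniform signs. Put $J_i'=0$ elsewhere. These derivatives are $L$-Lipschitz, and each evaluation reveals at most one sign. Given the whole run, the unrevealed signs remain independent and uniform.

The sum of $\bar G^k$ over the $2n$ iterations of interval $b$ is $\delta n^2N^{-1}\sum_i\sigma_{i,b}$. Let $Z_b$ be the number of signs of this interval that are never revealed. Then
\[
\sum_{k\text{ in }b}E(\hat G^k-\bar G^k)^2=E\Big(\sum_{k\text{ in }b}(\hat G^k-\bar G^k)\Big)^2\ge\frac{\delta^2n^4}{N^2}\,EZ_b .
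\]
Sum over $b$ and use $\sum_bEZ_b\ge NK/(2n)-BK$. The bound holds on average over the signs, and so for some choice of them.
\end{proof}

\section{Related work}

The problem of choosing memory coefficients so that a stratified gradient statistic is unbiased with least variance comes from Chen \cite{Chen}. The sequel \cite{MSTGD} keeps the ratio condition, and asserts geometric decay of the whole variance when consecutive class means agree. That hypothesis alone is not sufficient. In an unchanging population, an unbiased combination of $k$ independent draws with deterministic coefficients summing to one has at least $1/k$ times the variance of one draw. Theorem \ref{the:decay} uses a different hypothesis, on the drift of each unit, and it uses the identities of the units.

The form \eqref{eq:stat} is not new. It is the difference estimator of survey sampling \cite{HT,CSW} and the estimator of SAGA \cite{SAGA}, which was analysed with arbitrary fixed sampling distributions in \cite{SAGAAS}. Adapting the probabilities to reduce the variance of the current iteration was proposed in \cite{Shen}. Under constant drift, the worst-case version of that greedy choice makes the probability proportional to the age. Its continuous profile $S(x)=e^{-x^2/2}$ has $\mathcal Q/\mathcal M^4=4/\pi^2=0.405\ldots$. It therefore captures most of the gain over fixed probabilities, but does not reach $\kappa$.

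The closest lower bound is that of Godambe and Joshi \cite{GJ}, which concerns a single survey. The orthogonality argument for sequential selection in Lemma \ref{lem:GJ} is the one used for decision trees by O'Donnell and Servedio \cite{OS}. Replacing a history-dependent policy by a Markov policy with the same marginals is due to Derman and Strauch \cite{DS}. The theory of repeated surveys following Patterson \cite{Pat} optimizes linear estimators under a known correlation model, without feedback. What we add is Lemma \ref{lem:rigid}, the resulting exact solution over all unbiased statistics, and the sharp evaluations in Theorems \ref{the:airy} and \ref{the:decay}.

Recursive estimators such as SARAH \cite{SARAH}, STORM \cite{STORM}, PAGE \cite{PAGE} and the grouped method SILAGE \cite{SILAGE} evaluate a unit at two iterates and are conditionally biased; see \cite{Luo} for a recent unified analysis of variance-reduced estimation. They are of neither type (U1) nor type (U2), and their mean squared error can be below $V_*$. Theorem \ref{the:main} shows that both features are needed. A statistic that is unbiased in plain expectation and beats the minimax value must return to old iterates, and must also give up conditional unbiasedness.

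\end{document}
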